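# On the Global Dynamics of Composite Diffusion: Loop Gain, a Secant Law, and Error Amplification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In composite diffusion, proposed by Wang, Dong, Jiang, Parkes and Tambe for decentralized POMDPs (Dec-POMDPs), $n$ agents estimate the global state by passing a vector around a ring. Each applies a denoiser conditioned on its own history. The existing guarantee is local. We ask how the agents' sensors and speaking order govern the global behavior. Given a bound on each denoiser's sensitivity in each state feature, we find the exact worst-case contraction rate $\Lambda$, which is computed by a concave program. Suppose that every feature is seen exactly by some agent. Then $L$-Lipschitz denoisers converge from every initialization if $L<\sec(\pi/g)$, where $g$ is the longest wait between two sightings of a feature. This threshold is sharp, and it admits agents that are individually multistable. For every such sensor layout, optimal denoisers can imitate any $\Lambda$-Lipschitz dynamical system, so chaos is possible as soon as $\Lambda>1$. Finally, for nonexpansive denoisers, composition amplifies the agents' fixed-point errors by a worst-case factor of $2g/\pi+O(1)$. Choosing speakers at random gives a factor of at most $\sqrt n$.

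## 1 Introduction

An agent in a partially observable system usually cannot identify the global state alone. Wang et al. [16] represent each agent's uncertainty by a denoiser whose stable fixed points approximate the states consistent with its history. To find the state common to all agents, they introduce *composite diffusion*, in which the agents apply their denoisers in turn.

Their guarantee [16, Thm. 7] concerns runs that pass an acceptance test. It places such runs in the convex hull of the agents' fixed points near the true state, whatever the speaking order. It does not say whether a given run reaches that neighborhood, or what the other runs do. Its proof also assumes that each denoiser moves nearby inputs along a straight line toward its fixed point.

In this paper we ask: *given who sees what and who speaks when, what can the composite flow do?* The answer comes from a constraint on optimal denoisers. Their Jacobians are positive semidefinite, so they can turn a perturbation only at a cost in length. A perturbation must nevertheless keep turning, because each agent erases the part of it that the agent can see.

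Our first contribution is to compute this cost exactly. For any table of per-agent, per-feature sensitivities, including those of noisy sensors, we identify the worst-case rate $\Lambda$ at which the flow forgets its initialization (Theorem 1). For exact sensors, this yields a secant law that quantifies the effect of the speaking order (Theorem 2).

Our second contribution is a converse. With exact sensors, optimal denoisers of finite, collectively observable Dec-POMDPs reproduce every $\Lambda$-Lipschitz self-map of a cube to any accuracy (Theorem 3). The worst case therefore passes directly from global convergence to chaos.

Our third contribution concerns accuracy. Without the straight-line assumption, the convex hull bound fails already for three agents. We prove a replacement that is sharp up to an additive constant for nonexpansive denoisers (Theorem 4), and we show that random speakers do better (Theorem 5).

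**Related Works.** A single optimal denoiser is a mean-shift map, and its iterates climb a smoothed density; see [8] for a recent study. Cyclic compositions are harder: even for projections onto three convex sets, the limit cycles have no variational characterization [3]. GlobeDiff [17] follows [16] in using diffusion for state inference, but its error bounds concern a single conditional sampler. Abdelgalil and Georgiou [1] factor diffeomorphisms into finitely many optimal transport maps. In our problem the number of factors, their ranges and their Lipschitz constants are all prescribed. Worst cases of cyclic coordinate descent, a different iteration, are studied in [7].

The closest precedent for our threshold is the secant criterion for negative feedback loops [15], which Sontag [12] and Arcak and Sontag [2] extended to passive nonlinear systems. It gives stability when the product of $n$ gains is below $\sec^n(\pi/n)$. Our loop has no sign reversal, but observation plays a similar role, and the same constant appears when $g=n$. We use the same passivity inequality. The rate for general sensors, the realization theorem and the error bounds go beyond that criterion. We also borrow the discrete Wirtinger inequality [6], smooth convex interpolation [14], and the argument behind the randomized Kaczmarz method [13, 11].

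## 2 Composite Diffusion for Dec-POMDPs

A state consists of $d$ features, each a vector in $\mathbb R^m$. We write $X=(\mathbb R^m)^d$, and $y(j)$ for feature $j$ of $y\in X$. Norms are Euclidean. For $u\in\mathbb R^d$ and $x\in\mathbb R^m$, the point $u\otimes x\in X$ has features $u(j)x$.

Fix a true state $s$ and histories $\tau_1,\dots,\tau_n$ of $n\ge2$ agents. Agent $i$ has the *belief* $\mu_i=p(\cdot\mid\tau_i)$. The Dec-POMDP is *collectively observable* if the joint observation determines the state.

**Denoisers.** As in the theory of [16], the optimal denoiser at noise level $\sigma$ is the posterior mean
$$f_i(y)=\frac{\int z\,e^{-|y-z|^2/2\sigma^2}\mu_i(dz)}{\int e^{-|y-z|^2/2\sigma^2}\mu_i(dz)}.$$
Its Jacobian $J_i(y)$ is the posterior covariance divided by $\sigma^2$. A fixed point is *stable* if the Jacobian there has spectral radius below one.

**Composite flow.** Agents are numbered in speaking order, with indices modulo $n$. A *run* is a sequence $y_t=f_t(y_{t-1})$. One *sweep* applies $\Phi=f_n\circ\dots\circ f_1$. A *cycle* is an $n$-periodic run.

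**Definition 1 [Gain table].** Given numbers $\ell_{ij}\ge0$, let $G_i$ multiply feature $j$ by $\ell_{ij}$. The maps $f_i$ are *$\ell$-admissible* if they are $C^1$ and their Jacobians are symmetric, with $0\preceq J_i(y)\preceq G_i$ for all $y$. The *gain* of agent $i$ is $L_i=\max_j\ell_{ij}$.

Optimal denoisers of finitely supported beliefs always have finite gains. Better tables come from the Brascamp–Lieb inequality [4]: a density $e^{-U}$ on a convex set, with $U$ $\alpha$-strongly convex, has covariance at most $I/\alpha$. Log-concave beliefs thus admit gain one at every noise level.

For an example with noisy sensors, suppose the prior satisfies $\nabla^2\log p\preceq\beta I$ with $\beta\sigma^2<1$. If agent $i$ measures feature $j$ with independent Gaussian noise of precision $\pi_{ij}$, one can take $\ell_{ij}=1/(1+\sigma^2(\pi_{ij}-\beta))$.

**Definition 2 [Exact views].** A *layout* is a list of blind sets $B_i\subseteq\{1,\dots,d\}$ with $\bigcap_iB_i=\varnothing$. Denoisers have *exact views* with gains $L_i>0$ if they are admissible for $\ell_{ij}=L_i\mathbf 1\{j\in B_i\}$ and satisfy $f_i(y)(j)=s(j)$ for $j\notin B_i$. The *gap* is the least $g\ge2$ such that any $g$ consecutive speakers together see every feature.

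Always $g\le n$. The collectively observable sensor networks of [16] are of this kind. We write $P_i$ for the projection onto the features in $B_i$.

A layout is *circulant* if its features can be labeled by $\mathbb Z_n$ so that $B_i=B+i$, for a nonempty proper subset $B\subset\mathbb Z_n$. An example is the layout in which agent $i$ sees only feature $i$. It has $g=n$.

## 3 Loop Gain As the Exact Rate

### 3.1 Example

Take the states $000,011,101,110$, with true state $000$, and let agent $i$ see bit $i$. Agent $i$ cannot distinguish the true state from one other state $b_i$. Give each $b_i$ a prior mass $w$ times that of the true state. With $\operatorname{sig}(x)=1/(1+e^{-x})$ and $L=1/(2\sigma^2)$,
$$f_i(y)=\operatorname{sig}\big(2L(\langle y,b_i\rangle-1)+\log w\big)\,b_i .$$

Applied to its own output $xb_i$, the agent updates $x$ to $\operatorname{sig}(2L(2x-1)+\log w)$. This map has maximal slope $L$. Applied to its predecessor's output $xb_{i-1}$, the update is $\operatorname{sig}(2L(x-1)+\log w)$, with maximal slope $L/2$. The factor $1/2$ is the cosine of the angle between $b_{i-1}$ and $b_i$.

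For $w=1$ and $1<L<2$, each agent has two stable fixed points, yet the composite flow has a single globally attracting cycle. For $w=e^L$ and $L>2$, it has two stable cycles. The threshold is $2=\sec(\pi/3)$.

### 3.2 General Sensors: The Loop Gain

**Definition 3 [Loop gain].** Let $\mathcal E_i$ be the set of $u\in\mathbb R_{\ge0}^d$ that vanish where $\ell_{ij}=0$ and satisfy $\sum_{j:\ell_{ij}>0}u(j)^2/\ell_{ij}\le1$. The *loop gain* is
$$\Lambda=\max_{u_i\in\mathcal E_i}\ \prod_{i=1}^n\langle u_{i-1},u_i\rangle,\qquad u_0=u_n .$$

In the variables $u_i(j)^2$, the constraints are linear and the logarithm of the objective is concave. So $\Lambda$ is computed by a concave program.

**Theorem 1 [Exact Rate].** *Fix a gain table $\ell$.*

*(a) For all $\ell$-admissible denoisers and all $k\ge1$,*
$$|\Phi^k(y)-\Phi^k(y')|\le3L_1\cdots L_n\,\Lambda^{k-1}|y-y'| .$$
*If $\Lambda<1$, there is exactly one cycle, and every run converges to it. If the agents also share a fixed point, every run converges to that point.*

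*(b) Let $\Lambda>0$ and $\sigma>0$. There is a finite Dec-POMDP whose optimal denoisers are $\ell$-admissible, fix the true state, and satisfy $\operatorname{Lip}(\Phi^k)\ge\Lambda^k$ for all $k$. If $\Lambda>1$, almost every run of this instance converges to one of two cycles that avoid the true state.*

The proof is in Appx. A.2. A nonlinear flow may move a perturbation differently in every sweep. The proof averages these sweeps into a single one and shows that this freedom does not change the rate.

### 3.3 Exact Sensors: The Secant Law

With exact views, $\Lambda=\rho L_1\cdots L_n$, where $\rho$ is the loop gain when every $L_i$ equals one. The number $\rho$ depends only on the blind sets and their order.

**Theorem 2 [Secant Law].** *Every layout has $\rho\le\cos^n(\pi/g)$, with equality for circulant layouts. Hence the flow converges globally whenever*
$$L_1\cdots L_n<\sec^n(\pi/g).$$
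*Moreover, $\rho=0$ if and only if two consecutive speakers have disjoint blind sets.*

For $g=2$ the threshold is infinite. We can also say exactly when convergence needs no assumption on either the beliefs or the order. Both results are proved in Appx. A.3.

**Corollary 2.1.** *Let $n\ge3$, and join two agents if their blind sets intersect. Optimal denoisers with these views have a globally attracting cycle for all finitely supported beliefs and all speaking orders if and only if this graph has no Hamiltonian cycle.*

**Finding 1.** The speaking order affects both the threshold and the rate.

Consider $n$ agents on a ring of $n$ cells, each seeing $r<n$ adjacent cells. Speaking around the ring gives $g=n-r+1$. When $\gcd(r,n)=1$, speaking in strides of $r$ gives $g=\lceil n/r\rceil$. Both layouts are circulant, so Theorem 2 is exact for them. For $n=25$ and $r=9$:

| Order | Gap | Threshold for a common gain $L$ | Worst rate per sweep at $L=1$ |
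|---|---|---|---|
| Around the ring | 17 | $\approx1.017$ | $\approx0.65$ |
| Strides of 9 | 3 | $2$ | $2^{-25}$ |

## 4 Beyond the Threshold

Theorem 1(b) shows that uniqueness can fail when $\Lambda>1$. One might still expect every run to settle on some cycle. In fact, a sweep can imitate any map whose Lipschitz constant is at most $\Lambda$. Translate so that $s=0$, and let $Q=[-1,1]^m$.

**Theorem 3 [Realizable Dynamics].** *Fix any layout and gains with $\Lambda>0$. There is a linear isometry $H:\mathbb R^m\to X$ with the following property. Let $F:Q\to Q$ be $\Lambda$-Lipschitz and let $\epsilon>0$. For every sufficiently small $\sigma$, there is a finite, collectively observable Dec-POMDP whose optimal denoisers have these views and gains, and for which:*

1. *$\Phi(X)\subseteq H(Q)$;*
2. *the return map $\tilde F=H^{-1}\circ\Phi\circ H$ satisfies $\sup_Q|\tilde F-F|\le\epsilon$;*
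3. *if $F(0)=0$, every agent has a stable fixed point within $\epsilon$ of the true state.*

*Conversely, if denoisers with these views and gains satisfy 1, their return map is $\Lambda$-Lipschitz.*

By item 1, every run follows an orbit of $\tilde F$ after its first sweep. In the construction, each agent observes its visible features and one private noisy bit.

The proof is in Appx. A.4. During a sweep, the features that nobody has yet seen carry $x$, and the others carry $F(x)$. A discrete Sturm comparison shows that each agent's share of this handover is the gradient of a convex function with the allowed gain. We then approximate that gradient by an optimal denoiser.

**Corollary 3.1 [Chaos].** *Fix any layout and gains with $\Lambda>1$, and let $\epsilon>0$. There is a finite, collectively observable Dec-POMDP whose optimal denoisers have these views and gains, such that:*

- *every agent has a stable fixed point within $\epsilon$ of $s$;*
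- *for a nonempty open set of $y$, the sequence $(\Phi^k(y))_{k\ge1}$ does not converge and stays at distance more than $1/2$ from $s$;*
- *$\Phi$ has topological entropy greater than $\log\Lambda-\epsilon$ on a compact invariant set.*

**Finding 2.** Exact sensors, collective observability and perfect training do not ensure convergence. The worst case changes from global convergence to chaos at $\Lambda=1$.

## 5 Amplified Deviations

We now suppose that every agent has a fixed point within distance $D$ of $s$, and ask how far the composite flow ends from $s$.

### 5.1 Example

Let $s=0\in\mathbb R^3$, let agent $i$ see coordinate $i$, and fix $0<\lambda<1$. Agent $i$'s denoiser outputs $0$ in coordinate $i$, the biased value $D$ in coordinate $i-1$, and $\lambda y(i+1)$ in coordinate $i+1$. Its only fixed point is stable and lies at distance $D$ from $s$.

From the second step on, every iterate has the three coordinates $0$, $D$ and $\lambda D$. It lies within $D\sqrt{2+\lambda^2}<2D$ of all three fixed points, so the run passes the acceptance test of [16]. Yet its error is $D\sqrt{1+\lambda^2}>D$, and it lies outside the convex hull of the fixed points. The straight-line assumption in [16, Thm. 7] therefore cannot be dropped. Matrix-weighted averages leave convex hulls for a similar reason [5].

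### 5.2 Sharp Error Bounds

For a cycle $(\bar y_t)$, define $\operatorname{Err}=\big(\frac1n\sum_{t=1}^n|\bar y_t-s|^2\big)^{1/2}$.

**Theorem 4 [Amplification].** *Suppose the denoisers have exact views and a common gain $L$ with $1\le L<\sec(\pi/g)$. Suppose each has a fixed point within $D$ of $s$. With $\kappa=1-1/L$, the unique cycle satisfies*
$$\operatorname{Err}\le\frac{\sqrt2+\sqrt\kappa}{\sqrt{1-\cos(\pi/g)}-\sqrt\kappa}\,D .$$
*For $L=1$, this reads $\operatorname{Err}\le D/\sin(\pi/2g)$. On every circulant layout, there are optimal denoisers of Gaussian beliefs, with gains below one and fixed points at distance $D>0$ from $s$, for which*
$$\operatorname{Err}>\sqrt{1-2/g}\ \frac{D}{\sin(\pi/2g)} .$$

For $L=1$, the worst amplification over layouts with gap $g$ is thus $2g/\pi+O(1)$. For $L>1$, the agents may have other fixed points far from $s$, and the bound still holds from every initialization.

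The same method gives a guarantee for continuous state spaces, where states need not be separated.

**Corollary 4.1.** *Let $s$ have a log-concave density, and let agent $i$ observe exactly the features outside $B_i$. At every noise level, the optimal denoisers converge globally, with rate at most $\cos^n(\pi/g)$ per sweep, and*
$$(\mathbb E\operatorname{Err}^2)^{1/2}\le(g^2+2)\,\sigma\sqrt{md}.$$

### 5.3 Random Speakers

The extremal example in Theorem 4 rotates the error in step with the speaking order. Randomization prevents this.

**Theorem 5 [Random Order].** *Suppose the denoisers have exact views, gain one, and fixed points within $D$ of $s$. Suppose each feature is seen by at least $r$ agents. If speakers are drawn independently and uniformly, then*
$$\mathbb E|y_t-s|^2\le(1-r/n)^t|y_0-s|^2+(n/r)D^2 .$$

The results of this section are proved in Appx. A.5.

**Finding 3.** When each agent sees one feature of its own, random speakers reduce the worst-case amplification from about $2n/\pi$ to at most $\sqrt n$. For $25$ agents, a fixed order can end with error above $15D$. Random speakers have limiting root-mean-square error at most $5D$.

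## 6 Closing Remarks

The loop gain determines the worst-case rate of composite diffusion. With exact sensors, it also determines which dynamics the flow can reproduce. These are worst-case statements, so they do not conflict with the successful experiments in [16].

The positive results have limits. Two consistent states at distance $\delta$ give gain $\delta^2/4\sigma^2$. At very low noise, a discrete problem therefore needs either $\rho=0$ or additional structure in its beliefs. We have also not treated convergence at exactly $\Lambda=1$, or trained networks whose Jacobians are only approximately symmetric.

## A Mathematical Derivations

Unless stated otherwise, $s=0$. We write $\chi=\cos(\pi/g)$.

### A.1 Preliminary Facts

**Lemma 1.** *Any finitely supported laws $\mu_1,\dots,\mu_n$ that give positive mass to $0$ are the agents' beliefs in a finite Dec-POMDP, at a joint history that has positive probability when the state is $0$. If each $\mu_i$ is supported in the range of $P_i$ for a layout, the Dec-POMDP can be taken collectively observable, with agent $i$ observing the features outside $B_i$.*

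*Proof.* Draw the initial state $z$ uniformly from the union of the supports. Independently for each $i$, show agent $i$ a bit that equals $1$ with probability $\mu_i(z)$. Its belief after seeing $1$ is $\mu_i$. At $z=0$, all bits equal $1$ with positive probability.

In the second case, also show agent $i$ the features outside $B_i$. This does not change that belief, and the joint observation now determines $z$. Actions, transitions and rewards are arbitrary. ∎

**Lemma 2.** *Let $f_i$ be admissible, $\delta=y-y'$ and $\delta'=f_i(y)-f_i(y')$. There is $z\in X$ with*
$$\delta'=G_i^{1/2}z,\qquad|z|^2\le\langle\delta',\delta\rangle,\qquad|z|\le\sqrt{L_i}\,|\delta| .$$
*In particular,*
$$|\delta'|^2\le L_i\langle\delta',\delta\rangle.\tag{1}$$

*Proof.* We have $\delta'=\bar J\delta$, where $\bar J$ is the average Jacobian on the segment from $y'$ to $y$. Since $0\preceq\bar J\preceq G_i$, we can write $\bar J=G_i^{1/2}KG_i^{1/2}$ with $0\preceq K\preceq I$. Take $z=KG_i^{1/2}\delta$ and use $K^2\preceq K$. ∎

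**Lemma 3.** *Fix a layout. If $(x_t)$ is $n$-periodic and $x_t$ vanishes outside $B_t$, then*
$$\sum_{t=1}^n\langle x_{t-1},x_t\rangle\le\chi\sum_{t=1}^n|x_t|^2 .$$

*Proof.* Treat each scalar coordinate separately, and cut the period at the times when that coordinate is seen. What remains is a union of paths, each with at most $g-1$ vertices. The adjacency matrix of a path with $h-1$ vertices has largest eigenvalue $2\cos(\pi/h)$ [6], which is at most $2\chi$ for $2\le h\le g$. ∎

### A.2 Exact Rate

*Proof of Theorem 1(a).* Let $\delta_t$ be the difference of two runs, and let $z_t$ be given by Lemma 2 at step $t$. We may assume $\delta_{kn}\ne0$, so that $z_1,\dots,z_{kn}$ are nonzero. Define $v_t(j)=|\delta_t(j)|/|z_t|$. Then $v_t\in\mathcal E_t$, and for $t\ge2$,
$$|z_t|^2\le\langle\delta_t,\delta_{t-1}\rangle\le|z_t||z_{t-1}|\langle v_{t-1},v_t\rangle .$$
Also $|z_1|\le\sqrt{L_1}|\delta_0|$ and $|\delta_{kn}|\le\sqrt{L_n}|z_{kn}|$. Therefore
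$$|\delta_{kn}|\le\sqrt{L_1L_n}\,|\delta_0|\prod_{t=2}^{kn}\langle v_{t-1},v_t\rangle.\tag{2}$$

Average over the sweeps by setting
$$u_i(j)=\Big(\frac1k\sum_{l=0}^{k-1}v_{i+ln}(j)^2\Big)^{1/2}\quad(1\le i\le n),\qquad c_i=\langle u_{i-1},u_i\rangle,$$
with $u_0=u_n$. Then $u_i\in\mathcal E_i$. Hence $\prod_ic_i\le\Lambda$ and $c_i\le\sqrt{L_{i-1}L_i}$.

By Cauchy–Schwarz, the factors in (2) with $t\equiv i\pmod n$ have sum at most $kc_i$. For $i\ge2$ there are $k$ of them, so their product is at most $c_i^k$. For $i=1$ there are $k-1$, so their product is at most $(kc_1/(k-1))^{k-1}\le3c_1^{k-1}$; when $k=1$ it is empty. Thus
$$\prod_{t=2}^{kn}\langle v_{t-1},v_t\rangle\le3\Lambda^{k-1}\prod_{i=2}^n\sqrt{L_{i-1}L_i}.$$
Together with (2), this is the stated bound.

If $\Lambda<1$, some power of $\Phi$ is a contraction, so $\Phi$ has a unique, globally attracting fixed point. A shared fixed point of the agents is itself a cycle. ∎

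*Proof of Theorem 1(b).* Let $(u_i)$ attain $\Lambda$, and put $c_i=\langle u_{i-1},u_i\rangle>0$. Fix a unit vector $\xi\in\mathbb R^m$, and set $\hat u_i=u_i\otimes\xi$ and $a=\sqrt2\sigma$. Let $\mu_i$ have masses proportional to $e^{|u_i|^2},\,2,\,e^{|u_i|^2}$ at $-a\hat u_i,\,0,\,a\hat u_i$. Lemma 1 realizes these beliefs.

The posterior weights are proportional to $e^{-\theta},2,e^{\theta}$, where $\theta=2\langle\hat u_i,y\rangle/a$. Hence
$$f_i(y)=a\tanh\big(\langle\hat u_i,y\rangle/a\big)\,\hat u_i .$$
This map fixes $0$. It satisfies $J_i\preceq\hat u_i\hat u_i^\top\preceq G_i$, where the last step is Cauchy–Schwarz with $u_i\in\mathcal E_i$.

The range of $\Phi$ lies on the line through $\hat u_n$, and $\Phi(ax\hat u_n)=aF(x)\hat u_n$ with
$$F(x)=\tanh\big(c_n\tanh(\cdots\tanh(c_1x))\big).$$
Since $F'(0)=\Lambda$, we get $\operatorname{Lip}(\Phi^k)\ge\Lambda^k$.

The function $F$ is odd, bounded, increasing, and strictly concave on $[0,\infty)$. If $\Lambda>1$, it has exactly one positive fixed point, which attracts every $x>0$. By symmetry, every run with $\langle\hat u_1,y_0\rangle\ne0$ converges to one of two cycles that avoid $0$. ∎

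### A.3 Secant Law

*Proof of Theorem 2.* Let $u_i$ be nonnegative vectors of norm at most one, supported on $B_i$. Lemma 3 gives $\frac1n\sum_i\langle u_{i-1},u_i\rangle\le\chi$. The AM–GM inequality then gives $\rho\le\chi^n$.

In a circulant layout, a longest string of consecutive residues in $B$ has the form $b+1,\dots,b+g-1$, with $b,b+g\notin B$. Define
$$u_t(t+b+l)=\sqrt{2/g}\,\sin(\pi l/g),\qquad1\le l\le g-1,\tag{3}$$
and set the other entries to zero. These unit vectors are supported on $B_t$, and $\langle u_{t-1},u_t\rangle=\chi$. So $\rho=\chi^n$.

If two consecutive blind sets are disjoint, one factor always vanishes. Otherwise, vectors that are positive on all of $B_i$ give a positive product. ∎

*Proof of Corollary 2.1.* By Theorem 2, an order has $\rho>0$ exactly when it traces a Hamiltonian cycle. If no order does, Theorem 1(a) applies with $\Lambda=0$, since finitely supported beliefs have finite gains. If some order does, choose gains with $\Lambda>1$. The beliefs in the proof of Theorem 1(b) then have the required views and give more than one cycle. ∎

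### A.4 Realizable Dynamics

We first show how to turn a convex potential into a finitely supported belief.

**Lemma 4.** *Let $C$ be a cube centered at $0$ in an $N$-dimensional subspace of $X$. Let $V$ be continuous and $(1/L)$-strongly convex on $C$, and put*
$$T(y)=\arg\min_{z\in C}\{V(z)-\langle y,z\rangle\}.$$
*For every $\sigma>0$ and $0<\eta\le1$, there is a finitely supported belief on $C$, with positive mass at $0$, whose optimal denoiser satisfies*
$$J(y)\preceq(1+\eta)LI,\qquad|f(y)-T(y)|\le2\sigma\sqrt{NL}\qquad\text{for all }y.$$
*If $V(z)-\eta|z|$ is convex and minimized at $0$, we can also ensure that $|f(y)|\le A\sigma^2$ and $\|J(y)\|\le A^2\sigma^2$ for $|y|\le\eta/2$, where $A=4(N+1)/\eta$.*

*Proof.* Let $\nu_y$ be the law on $C$ with density proportional to $\exp((\langle y,z\rangle-V(z))/\sigma^2)$. By Brascamp–Lieb, its covariance is at most $L\sigma^2I$.

Use polar coordinates about $T(y)$, with radius $r$. By strong convexity, $V(z)-\langle y,z\rangle-r^2/2L$ is nondecreasing along each ray in $C$. Given the direction, the density of $r$ is therefore $r^{N-1}e^{-r^2/2L\sigma^2}$ times a nonincreasing function. Such a factor can only lower the second moment, so
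$$\int|z-T(y)|^2\,d\nu_y\le NL\sigma^2.\tag{4}$$
Under the additional hypothesis, and for $|y|\le\eta/2$, the function $V(z)-\langle y,z\rangle-\eta|z|/2$ is nondecreasing along rays from $0$. Comparison with a Gamma density gives
$$\int|z|^2\,d\nu_y\le N(N+1)(2\sigma^2/\eta)^2.\tag{5}$$

Cut each side of $C$ into an odd number of equal parts, so that $0$ is a cell center. Write $\bar z$ for the center of the cell containing $z$. Give each center a belief mass proportional to $\exp((|\bar z|^2/2-V(\bar z))/\sigma^2)$.

Let $\tilde\nu_y$ have density proportional to $\exp((\langle y,z\rangle-V(\bar z))/\sigma^2)$ on $C$. This density factors as a function of $\bar z$ times a function of $z-\bar z$. So these two variables are independent, and $\bar z$ has exactly the posterior law given $y$.

By uniform continuity of $V$, a fine enough grid gives $\tilde\nu_y\le(1+\eta)\nu_y$ for all $y$ simultaneously. Hence
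$$\sigma^2J(y)=\operatorname{Cov}(\bar z)\preceq\operatorname{Cov}_{\tilde\nu_y}(z)\preceq(1+\eta)L\sigma^2I .$$
Passing from $\nu_y$ to $\tilde\nu_y$ at most doubles the moments (4) and (5). Replacing $z$ by $\bar z$ changes their square roots by at most the cell diameter. For a fine grid, these square roots are therefore at most $2\sigma\sqrt{NL}$ and $A\sigma^2$, respectively. The remaining bounds follow, since $f(y)$ is the mean of $\bar z$ and $\sigma^2J(y)$ is its covariance. ∎

*Proof of Theorem 3.* Since $\rho>0$, we have $n\ge3$. Let $(u_t)$ be nonnegative unit vectors attaining $\rho$. Put $c_t=\langle u_{t-1},u_t\rangle>0$ and $Hx=u_n\otimes x$.

**Step 1: Comparing unseen and seen features.** Taking absolute values of the entries of $u_t$ cannot lower its inner products with its neighbors. So $u_t$ is a local maximizer of $\log\langle u_{t-1},u\rangle+\log\langle u,u_{t+1}\rangle$ on the whole unit sphere of $\mathbb R^{B_t}$. The Lagrange condition is
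$$\frac{u_{t-1}(j)}{c_t}+\frac{u_{t+1}(j)}{c_{t+1}}=2u_t(j)\qquad(j\in B_t).\tag{6}$$
The multiplier $2$ is found by taking the inner product with $u_t$.

For $0\le t\le n-1$, let $O_t=B_0\cap\dots\cap B_t$ and $Y_t=B_t\setminus O_t$, where $B_0=B_n$. Note that $O_{n-1}=\varnothing$. Fix $1\le t\le n-1$ and define
$$\theta(j)=\frac{u_{t-1}(j)u_t(j)}{c_t}-u_t(j)^2,\qquad\Theta_t=\sum_{j\in O_t}\theta(j)=-\sum_{j\in Y_t}\theta(j).$$
The two sums agree because $\sum_j\theta(j)=0$. We claim that $\Theta_t\ge0$.

Take $j\in O_t$ and $j'\in Y_t$, and consider the Wronskian
$$W_l=\frac{u_{l-1}(j)u_l(j')-u_l(j)u_{l-1}(j')}{c_l}.$$
Let $t_0\in[0,t-1]$ be the last time before $t$ with $j'\notin B_{t_0}$. Then $u_{t_0}(j')=0$, so $W_{t_0+1}\ge0$. For $t_0<l<t$, both features lie in $B_l$, and (6) gives $W_{l+1}=W_l$. Thus $W_t\ge0$, and
$$\theta(j)u_t(j')^2-\theta(j')u_t(j)^2=u_t(j)u_t(j')W_t\ge0 .$$
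Summing the left side over $j\in O_t$ and $j'\in Y_t$ gives $\Theta_t|u_t|^2=\Theta_t$. This proves the claim.

**Step 2: Convex potentials that realize $F$.** Put $\gamma_t=\prod_{i=1}^tL_ic_i$, so that $\gamma_0=1$ and $\gamma_n=\Lambda$. For $0\le t\le n-1$ and $x\in Q$, define
$$h_t(x)(j)=\gamma_tu_t(j)\cdot\begin{cases}x,&j\in O_t,\\F(x)/\Lambda,&j\notin O_t.\end{cases}$$
Then $h_0=H$ on $Q$.

Fix $1\le t\le n-1$, and write $p=P_th_{t-1}$ and $q=h_t$. On $O_t$, the features of both $p(x)$ and $q(x)$ are fixed multiples of $x$. On $Y_t$, they are fixed multiples of $F(x)$. Consequently,
$$\langle p(x),q(x')\rangle=\langle p(x'),q(x)\rangle.\tag{7}$$
Let $\Delta$ denote the difference between the values at $x$ and $x'$. By Step 1 and the Lipschitz bound on $F$,
$$L_t\langle\Delta p,\Delta q\rangle-|\Delta q|^2=\gamma_t^2\,\Theta_t\Big(|\Delta x|^2-\frac{|\Delta F|^2}{\Lambda^2}\Big)\ge0.\tag{8}$$

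Let $C_t$ be a cube centered at $0$ in the range of $P_t$ that contains $q(Q)$. Following the interpolation construction of [14], set
$$V_t(z)=\max_{x\in Q}\Big\{\langle p(x),z\rangle-\tfrac12\langle p(x),q(x)\rangle+\frac{|z-q(x)|^2}{2L_t}\Big\}.$$
This function is continuous and $(1/L_t)$-strongly convex. At $z=q(x')$, the term indexed by $x$ minus the term indexed by $x'$ equals
$$-\tfrac12\langle\Delta p,\Delta q\rangle+\frac{|\Delta q|^2}{2L_t}\le0,$$
by (7) and (8). Hence $V_t(z)-\langle p(x'),z\rangle\ge-\frac12\langle p(x'),q(x')\rangle$ for all $z$, with equality at $z=q(x')$. The map $T_t$ that Lemma 4 associates with $V_t$ and $C_t$ therefore satisfies $T_t\circ h_{t-1}=h_t$.

For the last agent, take $C_n=H(Q)$ and $V_n(z)=|z|^2/2L_n$. Since $O_{n-1}=\varnothing$, we have $h_{n-1}(x)=\gamma_{n-1}u_{n-1}\otimes F(x)/\Lambda$. Minimizing the quadratic gives
$$T_n(h_{n-1}(x))=H\big(L_nc_n\gamma_{n-1}F(x)/\Lambda\big)=HF(x).$$
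Thus $T_n\circ\dots\circ T_1\circ H=H\circ F$ on $Q$.

**Step 3: Passing to optimal denoisers.** Fix $0<\eta\le1$. Carry out Step 2 with the gains $L_t/(1+\eta)$ and the map $F/(1+\eta)^n$, which still sends $Q$ into $Q$. The vectors $u_t$ and the isometry $H$ are unchanged.

Apply Lemma 4 to $V_t(z)+\eta|z|$ on $C_t$, and realize the resulting beliefs by Lemma 1. The denoisers $f_t$ have the required views and gains. Item 1 holds because $f_n$ takes values in $C_n$.

Adding an $\eta$-Lipschitz convex function to a $(1/L)$-strongly convex function moves its minimizer by at most $L\eta$. Hence
$$\sup_y|f_t(y)-T_t(y)|\le L_t\eta+2\sigma\sqrt{mdL_t}.$$
Each $f_t$ is $L_t$-Lipschitz. Summing these errors over one sweep, together with the error from rescaling $F$, gives $\sup_Q|\tilde F-F|=O(\eta+\sigma)$. The constant depends only on $m,d,n$ and the gains. Choosing $\eta$ small and then $\sigma$ small proves item 2.

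If $F(0)=0$, then $h_t(0)=0$ for all $t$, so every $V_t$ is minimized at $0$. By the last part of Lemma 4, for small $\sigma$ each $f_t$ maps the ball $|y|\le\eta/2$ into itself with $\|J_t\|\le1/2$. It has a stable fixed point there. Taking $\eta\le\epsilon$ proves item 3.

**Step 4: The converse.** Let $\delta_t$ be the difference of the runs from $Hx$ and $Hx'$, and assume $\delta_n\neq0$. Put $v_t(j)=|\delta_t(j)|/|\delta_t|$, a unit vector supported on $B_t$. By (1),
$$|\delta_t|\le L_t\langle v_{t-1},v_t\rangle|\delta_{t-1}|.$$
Item 1 gives $v_0=v_n=u_n$. Multiplying over one sweep yields $|\delta_n|\le\Lambda|\delta_0|$. ∎

*Proof of Corollary 3.1.* It suffices to treat $m=1$, since states can be padded with zeros. Choose $b$ with $1/2<b<\min(1,\Lambda/2)$. For small $\delta>0$, let $I_1=[\frac12,\frac12+\delta]$ and $I_2=[b,b+\delta]$.

On each of these intervals, let $F$ be a continuous zigzag with finitely many pieces of slope $\pm\Lambda$, taking values in the interior of the other interval. Set $F(0)=0$. Interpolate linearly on $[0,\frac12]$ and between the two intervals, and extend by constants to $[-1,1]$. The two interpolating slopes have absolute values at most
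$$2(b+\delta)\qquad\text{and}\qquad\frac{b-\frac12+\delta}{b-\frac12-\delta}.$$
Both are below $\Lambda$ for small $\delta$. So $F$ is $\Lambda$-Lipschitz, and Theorem 3 applies, including item 3.

If the approximation is close enough, $\tilde F$ also maps each interval into the interior of the other. The set of $y$ with $H^{-1}\Phi(y)\in\operatorname{int}I_1$ is then nonempty and open. For these $y$, the points $\Phi^k(y)$ alternate between the interiors of the segments $H(I_1)$ and $H(I_2)$.

A continuous piecewise linear interval map with slopes $\pm\lambda$, where $\lambda>1$, has entropy $\log\lambda$ [10]. So $F^2$ has entropy $2\log\Lambda$ on $I_1$. The entropy of continuous interval maps is lower semicontinuous in the uniform norm [9]. For a close enough approximation, $\tilde F^2$ therefore has entropy above $2(\log\Lambda-\epsilon)$ on $I_1$. Hence $\Phi$ has entropy above $\log\Lambda-\epsilon$ on $H(I_1\cup I_2)$. ∎

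### A.5 Error Bounds

For $n$-periodic sequences, write $\langle\!\langle x,x'\rangle\!\rangle=\frac1n\sum_{t=1}^n\langle x_t,x_t'\rangle$, and let $\|\cdot\|$ be the corresponding norm.

*Proof of Theorem 4.* **Upper bound.** Theorems 1 and 2 give a unique cycle $y=(y_t)$. Let $a_t$ be a fixed point of $f_t$ with $|a_t|\le D$. Put $w_t=y_t-y_{t-1}$ and $\Gamma=\langle\!\langle y,w\rangle\!\rangle$. Periodicity gives $\|w\|^2=2\Gamma$, and Lemma 3 gives $\Gamma\ge(1-\chi)\|y\|^2$.

Apply (1) to the inputs $y_{t-1}$ and $a_t$. After rearranging,
$$\langle y_t-a_t,w_t\rangle\le\kappa|y_t-a_t|^2 .$$
Averaging over $t$ yields $\Gamma\le D\sqrt{2\Gamma}+\kappa(\|y\|+D)^2$. For nonnegative numbers, $x^2\le\alpha x+\beta^2$ implies $x\le\alpha+\beta$. Therefore
$$\sqrt{1-\chi}\,\|y\|\le\sqrt\Gamma\le\sqrt2D+\sqrt\kappa\,(\|y\|+D).$$
The hypothesis $L\chi<1$ is equivalent to $\kappa<1-\chi$, so we can solve for $\|y\|=\operatorname{Err}$.

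**Lower bound.** We may take $m=1$. Let $u_t$ be the vectors (3), and put $\vartheta=\pi/2g$ and $b_t=u_t-P_tu_{t-1}$. The projection $P_t$ deletes exactly one nonzero entry of $u_{t-1}$, namely the one with $l=1$. Hence
$$\langle u_t,b_t\rangle=1-\chi=2\sin^2\vartheta,$$
$$|b_t|^2=2-2\chi-\tfrac2g\sin^2\tfrac\pi g=4\sin^2\vartheta\,\big(1-\tfrac2g\cos^2\vartheta\big).$$
Let $a_t$ be the orthogonal projection of $u_t$ onto the line through $b_t$. Its norm is
$$D=\frac{\sin\vartheta}{\sqrt{1-\frac2g\cos^2\vartheta}} .$$

Let $R_t$ be the orthogonal projection onto the vectors in the range of $P_t$ that are orthogonal to $b_t$. For $\lambda\in(0,1]$, define
$$f_t(y)=a_t+K_t(y-a_t),\qquad K_t=\lambda R_t+(1-\lambda)(P_t-R_t).$$
For $\lambda<1$, this is the optimal denoiser of the Gaussian belief with mean $a_t$ and covariance $\sigma^2K_t(I-K_t)^{-1}$. The support of that belief is the range of $P_t$, which contains $s$. The gain is below one, and the only fixed point is $a_t$.

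At $\lambda=1$,
$$f_t(u_{t-1})=a_t+R_t(u_t-b_t)=a_t+R_tu_t=u_t .$$
So $(u_t)$ is the cycle, and $\operatorname{Err}=1$. For every $\lambda\in(0,1]$, the sweep map is affine, and its linear part has spectral radius at most $\chi^n<1$ by Theorems 1 and 2. The cycle therefore depends continuously on $\lambda$. As $\lambda\to1$,
$$\frac{\operatorname{Err}}D\to\frac{\sqrt{1-\frac2g\cos^2\vartheta}}{\sin\vartheta}>\frac{\sqrt{1-2/g}}{\sin\vartheta}.$$
Rescaling the $a_t$ gives any other value of $D$. ∎

*Proof of Corollary 4.1.* Conditionals of a log-concave density are log-concave, so the gains can be taken equal to one. Theorems 1 and 2 give convergence at the stated rate.

Here $s$ is random. Put $b_t=f_t(s)-s$ and $x_t=\bar y_t-f_t(s)$. Applying (1) to the inputs $\bar y_{t-1}$ and $s$ gives
$$|x_t|^2\le\langle x_t,x_{t-1}+b_{t-1}\rangle.$$
By Lemma 3, $(1-\chi)\|x\|\le\|b\|$. Since $1-\chi=2\sin^2(\pi/2g)\ge2/g^2$, we obtain
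$$\operatorname{Err}\le\|x\|+\|b\|\le(1+g^2/2)\|b\| .$$

Let $z$ be an independent standard Gaussian vector in $X$. As $f_t$ is nonexpansive,
$$|b_t|\le\sigma|z|+|f_t(s+\sigma z)-s|.$$
The posterior mean has mean squared error no larger than that of the estimate $s+\sigma z$, which is $\sigma^2md$. Hence $(\mathbb E|b_t|^2)^{1/2}\le2\sigma\sqrt{md}$, and the bound follows. ∎

*Proof of Theorem 5.* Since $0\preceq J_i\preceq P_i$, we have $f_i(y)=f_i(P_iy)$. Put $x=f_i(y)$ and $w=x-P_iy$, and let $a_i$ be a fixed point with $|a_i|\le D$. Applying (1) to the inputs $P_iy$ and $a_i$ gives $\langle x-a_i,w\rangle\le0$. Therefore
$$|x|^2-|P_iy|^2=2\langle x,w\rangle-|w|^2\le2\langle a_i,w\rangle-|w|^2\le D^2 .$$
Each feature is seen by at least $r$ agents, so $\frac1n\sum_i|P_iy|^2\le(1-r/n)|y|^2$. Hence
$$\mathbb E|y_t|^2\le(1-r/n)\,\mathbb E|y_{t-1}|^2+D^2 .$$
Iterating this inequality proves the theorem. ∎
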